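\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gaus}[2]{\mathcal{N}(#1,#2)}
\newcommand{\auth}[1]{\llbracket #1\rrbracket}
\newcommand{\Halve}{\mathsf{Halve}}

\title{Certifying Private Convex Optimization via Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A claim that a model was trained with differential privacy (DP) is more useful when outsiders can check it cheaply. Bell, Thudi, Franzese-McLaughlin, Papernot and Goldwasser showed that near-optimal DP stochastic convex optimization, on $n$ examples in dimension $d$, can be certified by checking $n$ gradients and $d\lceil\log_2 n\rceil$ Gaussian random variables. In this paper we give a simpler, self-contained proof. Our algorithm spends half of its data and half of its privacy budget on one noisy proximal step, and then calls itself. The analysis consists of one short stability lemma and two inductions, and it imports no utility theorem. It also removes the $\log\log n$ loss from the excess risk. With one additional parameter, the same argument lowers the number of Gaussian random variables to $d\lceil\log_2\log_2 n\rceil$.
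\end{abstract}

\section{Introduction}

Differential privacy (DP)~\citep{dwork2006} protects the people in a training set only if the trainer really runs the private algorithm. Cryptographic proofs can enforce this, but proving every step of training is expensive~\citep{shamsabadi2024}. For stochastic convex optimization (SCO), \citet{bell2026} showed that much less needs to be checked. In this paper we reprove their main result, which is their Theorem~1.2, made formal in their Theorems~4.1 and~4.2.

\begin{theorem}[Cheap Certification of DP-SCO (Informal)]
\label{thm:informal}
For $n$ examples in dimension $d$, the optimal rate for $(\epsilon,\delta)$-DP SCO is attained by an algorithm whose privacy can be certified by checking at most $n$ gradients and $d\lceil\log_2 n\rceil$ Gaussian random variables (RVs).
\end{theorem}

The original theorem attains this rate up to $\log\log n$ factors. Its proof starts from the phased empirical risk minimization (ERM) algorithm of \citet{feldman2020}, which solves $k=\lceil\log_2 n\rceil$ regularized problems on disjoint blocks of data and perturbs each solution. The obstacle is that a verifier accepts approximate solutions, and a dishonest trainer may use its choice among them to encode examples from other blocks. Every phase can therefore leak every example. \citet{bell2026} tighten the accuracy requirement by a factor of order $k$, replace $\delta$ by $\delta/k$, and account separately for the phase containing the changed example and for the other phases. For utility they adapt Lemma~4.7 and Theorem~4.8 of \citet{feldman2020}, which rest on the generalization theory of regularized ERM. For certification they invoke three results of \citet{bell2024}.

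Our observation is that \emph{the privacy proof need not distinguish between the phases}. We let the trainer's freedom be as large as the effect of changing one example, and we charge every phase as though it contained that example. Successive phases get $1/2,1/4,\dots$ of the privacy budget. This is affordable because halving the data and the budget worsens the optimal rate by only a constant factor, while one phase can shrink the search radius by any constant factor we like. The algorithm thus becomes a single step followed by a smaller copy of itself.

Our main contributions are:
\begin{enumerate}
\item A proof of Theorem~\ref{thm:informal} with no case analysis over phases, no threshold or noise level tuned to the number of phases, and no comparison with exact minimizers. One lemma supplies both privacy and generalization. Beyond the cryptographic primitives we use only the Gaussian mechanism and basic composition.
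\item Two sharper bounds from the same proof: the excess risk has no $\log\log n$ factor, and $d\lceil\log_2\log_2 n\rceil$ Gaussian RVs suffice (Section~\ref{sec:fewer}).
\end{enumerate}

\subsection{Related Works}

\paragraph{DP Stochastic Convex Optimization}
The optimal excess risk is of order $1/\sqrt n+\sqrt{d\ln(1/\delta)}/(\epsilon n)$~\citep{bassily2019,feldman2020}. Our algorithm is an instance of the localization method of \citet{feldman2020}. From them we take the idea of comparing each phase with the previous unperturbed solution, using only the second moment of the distance. Geometrically decreasing budgets are also known. \citet[Algorithm~2]{asi2021} halve $\epsilon$ and divide the step size by $16$ in each phase, and \citet{kulkarni2021} give a similar reduction analyzed by basic composition. Both works run a noisy gradient method inside each phase, which would be costly to verify. What we add is that this schedule, combined with output perturbation, removes the obstacle to certification described above.

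\paragraph{Approximate Minimizers and Stability}
Our verifier tests the residual of a proximal step. This test, and the monotonicity argument that turns it into a distance bound, go back to \citet{rockafellar1976}. \citet{iyengar2019} used a gradient-norm test followed by noise to obtain privacy with an arbitrary solver. We derive generalization from stability by the usual replace-one argument~\citep{bousquet2002,shalev2010}.

\paragraph{Certifying DP}
\citet{bell2024} introduced certified DP and random variable commitments, and \citet{shamsabadi2024} certified DP-SGD in zero knowledge. The form of our protocol is due to \citet{bell2026}: commit to a solution, prove that a gradient is small, and add committed noise. We change the schedule, the threshold and the analysis.

\section{Preliminaries}
\label{sec:prelims}

All norms are Euclidean. As in \citet{bell2026}, each loss $f(\cdot,x):\mathbb R^d\to\mathbb R$ is convex, differentiable and $L$-Lipschitz. The population risk is $F(w)=\E_{x\sim\mathcal P}f(w,x)$. Throughout, $\epsilon>0$ and $0<\delta<1$.

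\begin{definition}[$(\epsilon,\delta)$-DP]
Write $X\approx_{\epsilon,\delta}X'$ if $P(X\in E)\le e^\epsilon P(X'\in E)+\delta$ for every measurable $E$, and likewise with $X$ and $X'$ exchanged. Two datasets of equal length are \emph{adjacent} if they differ in at most one entry. A mechanism $M$ is $(\epsilon,\delta)$-DP if $M(D)\approx_{\epsilon,\delta}M(D')$ for all adjacent $D,D'$.
\end{definition}

We need two textbook facts~\citep{dwork2014}. For completeness, Appendix~\ref{app:prelims} proves them in the form stated here.

\begin{fact}[Gaussian Mechanism]
\label{fact:gauss}
Let $c(\epsilon,\delta)=\sqrt{\epsilon+2\ln(1/\delta)}/\epsilon$. If $\|u-u'\|\le\Delta$ and $\sigma=\Delta\,c(\epsilon,\delta)$, then $\gaus{u}{\sigma^2I_d}\approx_{\epsilon,\delta}\gaus{u'}{\sigma^2I_d}$.
\end{fact}

\begin{fact}[Basic Composition]
\label{fact:comp}
If $X\approx_{\epsilon/2,\delta/2}X'$, and $(Y\mid X=y)\approx_{\epsilon/2,\delta/2}(Y'\mid X'=y)$ for every $y$, then $Y\approx_{\epsilon,\delta}Y'$.
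\end{fact}

\begin{definition}[Certified DP~\citep{bell2024,bell2026}]
\label{def:cert}
Consider a protocol in which a Prover commits to a dataset and a Verifier outputs either a model or the abort symbol $\bot$. It is \emph{certified $(\epsilon,\delta)$-DP with constant $C$} if the following hold with respect to the committed dataset.
\begin{enumerate}
\item \textbf{Correctness:} Two honest parties never abort, and their output is $(\epsilon,\delta)$-DP.
\item \textbf{Honest-Curator DP:} If the Prover is honest, the view of any Verifier is $(\epsilon,\delta)$-DP.
\item \textbf{Dishonest-Curator DP:} For any efficient Prover that causes an abort with probability at most $\gamma$, the honest Verifier's output is $(\epsilon,\delta+C\gamma)$-DP.
\end{enumerate}
\end{definition}

We use the same three primitives as \citet{bell2026}, and treat them as ideal functionalities.
\begin{itemize}
\item A \emph{commitment} $\auth{z}$ binds the Prover to $z$ and reveals nothing until it is opened. Commitments can be added.
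\item A \emph{zero-knowledge proof} tells the Verifier whether the committed values satisfy a public predicate, and nothing else.
\item A \emph{Gaussian RV commitment} creates a commitment to a fresh sample from $\gaus{0}{\sigma^2}$, which only the Prover sees.
\end{itemize}
Either party may abort at any time. In particular, the Prover may abort after seeing a sample. Like the original proof, ours works over the reals and disregards the negligible probability that a primitive is broken.

\section{Private Convex Optimization that is Simple to Certify}

For a block $B$ of examples and a step size $\eta>0$, define
\[
T_B(u)=u+\eta\sum_{x\in B}\nabla f(u,x).
\]
We say that $u$ \emph{passes the test} for $(B,w)$ if
\begin{equation}
\label{eq:test}
\|T_B(u)-w\|\le\eta L .
\end{equation}
Checking this takes $|B|$ gradients. The vector $T_B(u)-w$ is the gradient of the strongly convex function
\[
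G(u)=\tfrac12\|u-w\|^2+\eta\sum_{x\in B}f(u,x).
\]
This gradient is continuous and has a zero, so any convergent method for minimizing $G$ reaches a passing point. The honest trainer fixes one such deterministic solver, whose only inputs are $B$, $w$ and $\eta$.

\subsection{Certification by Halving}

\begin{algorithm}[t]
\caption{$\Halve(D,w,R,\epsilon,\delta)$}
\label{alg:train}
\textbf{Input:} Dataset $D$ of size $n$, initial point $w$, radius $R>0$, DP parameters $\epsilon,\delta$
\begin{algorithmic}
\STATE \textbf{if} $n=1$ \textbf{then return} $w$
\STATE Split $D=(B,S)$, where $B$ holds the first $m=\lfloor n/2\rfloor$ examples
\STATE $s=c(\epsilon/2,\delta/2)$, \quad $K=\sqrt n+s\sqrt d$, \quad $\eta=R/(64LK)$
\STATE Find a point $u$ that passes the test~\eqref{eq:test} for $(B,w)$
\STATE Draw $\xi\sim\gaus{0}{\sigma^2I_d}$ with $\sigma=4\eta Ls$
\STATE \textbf{return} $\Halve(S,\ u+\xi,\ R/16,\ \epsilon/2,\ \delta/2)$
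\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Interactive certification of $\Halve$}
\label{alg:cert}
\textbf{Input:} The Prover holds $D$. Its size and all other initial parameters are public.
\begin{algorithmic}
\STATE The Prover commits to $D$.
\FOR{each call of Algorithm~\ref{alg:train} on at least two examples}
\STATE \text{[1]} The Prover finds $u$ and commits to it.
\STATE \text{[2]} The Prover proves~\eqref{eq:test} in zero knowledge. The Verifier aborts if the proof fails.
\STATE \text{[3]} The parties obtain $\auth{\xi}$ from $d$ Gaussian RV commitments.
\STATE \text{[4]} They take $\auth{w}=\auth{u}+\auth{\xi}$ as the initial point of the next call.
\ENDFOR
\STATE The Prover opens the last $\auth{w}$, and the Verifier outputs $w$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:train} trains the model and Algorithm~\ref{alg:cert} certifies it. The next two theorems together give Theorem~\ref{thm:informal}.

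\begin{theorem}
\label{thm:utility}
Let $D\sim\mathcal P^n$, and let $w^*$ be any point with $\|w_0-w^*\|\le R$. With the honest solver, $\hat w=\Halve(D,w_0,R,\epsilon,\delta)$ satisfies
\[
\E F(\hat w)-F(w^*)\le 200\,LR\left(\frac1{\sqrt n}+\frac{\sqrt{d\,(2\epsilon+8\ln(2/\delta))}}{\epsilon n}\right).
\]
\end{theorem}

In the usual range, $\delta\le1/2$ and $\epsilon=O(\ln(1/\delta))$, this is the optimal rate $O\big(LR(1/\sqrt n+\sqrt{d\ln(1/\delta)}/(\epsilon n))\big)$.\footnote{\citet{bell2026} state no range for $\epsilon$. They use noise of order $\sqrt{\ln(k/\delta)}/\epsilon$ per unit of sensitivity. This calibration presumes $\epsilon=O(\ln(k/\delta))$, since for large $\epsilon$ the Gaussian mechanism needs noise of order $1/\sqrt\epsilon$~\citep{balle2018}. Theorem~\ref{thm:utility} implies their rate throughout that range.}

\begin{theorem}
\label{thm:cert}
Algorithm~\ref{alg:cert} is certified $(\epsilon,\delta)$-DP with constant $C=e^\epsilon$. It checks $n-1$ gradients and makes $d\lceil\log_2 n\rceil$ Gaussian RV commitments.
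\end{theorem}

The constant $C$ is the one obtained by \citet{bell2026}. Our Verifier uses no randomness outside the primitives, so with public-coin primitives the protocol is publicly verifiable in their sense.

Both theorems rest on the following lemma.

\begin{lemma}
\label{lem:close}
Let $B,B'$ be adjacent. If $u$ passes the test for $(B,w)$ and $u'$ passes the test for $(B',w)$, then $\|u-u'\|\le4\eta L$.
\end{lemma}

The proofs are in Appendix~\ref{app:proofs}. For privacy, the lemma shows that $u+\xi$ uses half of the budget however $u$ was chosen, and the recursive call uses the other half. For utility, the lemma shows that $u$ generalizes. Its excess risk is at most half of the claimed bound, and the recursive call, which competes with $u$, loses at most the other half.

\section{Certification with Fewer Gaussian RVs}
\label{sec:fewer}

This section is not needed for Theorem~\ref{thm:informal}. It shows that the same induction lets the radius shrink much faster. Give Algorithm~\ref{alg:train} a further argument $a$, initially $2$, and make three changes: return $w$ whenever $n\le a$, use $\eta=R/(64aLK)$, and recurse with radius $R/(16a)$ and argument $a^2$.

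\begin{theorem}
For $n\ge2$, the modified protocol is certified $(\epsilon,\delta)$-DP with $C=e^\epsilon$, and it satisfies Theorem~\ref{thm:utility} with $400$ in place of $200$. It checks fewer than $n$ gradients and makes at most $d\lceil\log_2\log_2 n\rceil$ Gaussian RV commitments.
\end{theorem}

\begin{proof}
The blocks are still disjoint, and after $i$ noise additions we have $a=2^{2^i}$. This gives the two counts. The privacy argument in Appendix~\ref{proof:cert} does not depend on the value of $\eta$ or on the public stopping size, so it is unchanged.

For utility, run the induction of Appendix~\ref{proof:utility} with the bound $200aLRK/n$. When $n\le a$, the excess risk is at most $LR\le aLRK/n$. Otherwise~\eqref{eq:onestep} bounds the first step by $97aLRK/n$, and $\E\|\xi\|^2\le(R/(16a))^2$. The recursive call then loses at most
\[
200\,a^2L\cdot\frac{R}{16a}\cdot\frac{4K}{n/2}=100\,\frac{aLRK}{n},
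\]
which closes the induction.
\end{proof}

\section{Discussion}

\paragraph{Training Cost}
Dividing $G$ by $\eta m$ gives a regularized average loss of the kind used by \citet{bell2026}. In that normalization our test asks for gradient norm at most $L/m$, while their Algorithm~1 asks for $2L/(mk)$. If the losses are $H$-smooth, then $G$ has condition number at most $\kappa=1+\eta mH$, and $\|\nabla G(w)\|\le\eta mL$. Accelerated gradient descent started at $w$ therefore passes the test after $O(\sqrt\kappa\log(2\kappa m))$ passes over the block~\citep{nesterov2004}. None of our theorems assumes smoothness.

\paragraph{Current Limitations}
We have not optimized constants or implemented the protocol, so we make no claim about accuracy on real datasets. An implementation must also account for discretized noise. As in the original theorem, privacy is guaranteed against a dishonest trainer, and utility is guaranteed for an honest one.

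\section{Conclusion}

We gave a short proof that optimal DP-SCO can be certified with one pass over the data and few Gaussian RVs. Once the privacy budget is halved along with the data, the trainer's freedom to choose an approximate solution needs no separate accounting, and the theorem follows by induction from the analysis of a single step.

\section*{Impact Statement}

This work is theoretical. A privacy certificate is only as trustworthy as the argument behind it, and a shorter argument is easier for outsiders to inspect.

\appendix

\section{Extended Preliminaries}
\label{app:prelims}

Both arguments here are standard.

\begin{proof}[Proof of Fact~\ref{fact:gauss}]
Assume $u\ne u'$ and put $\mu=\|u-u'\|/\sigma\le1/c(\epsilon,\delta)$. Under either Gaussian, its log-likelihood ratio against the other is distributed as $\mu^2/2+\mu Z$ with $Z\sim\gaus01$. It exceeds $\epsilon$ exactly when $Z>z:=\epsilon/\mu-\mu/2$. We have $z>0$ because $\mu^2\le\epsilon$, and $z^2\ge\epsilon^2/\mu^2-\epsilon\ge2\ln(1/\delta)$. So the likelihood ratio is at most $e^\epsilon$ outside an event of probability at most $e^{-z^2/2}\le\delta$.
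\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:comp}]
Fix $E$ and let $h(y)=\min\{1,e^{\epsilon/2}P(Y'\in E\mid X'=y)\}$. Then
\[
P(Y\in E)\le\E h(X)+\delta/2\le e^{\epsilon/2}\E h(X')+\delta\le e^\epsilon P(Y'\in E)+\delta .
\]
The middle step applies $X\approx_{\epsilon/2,\delta/2}X'$ to the sets $\{h>t\}$ and integrates over $t\in[0,1]$. The other direction is symmetric.
\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:close}}

\begin{proof}
Gradients of convex functions are monotone, so $\langle T_B(u)-T_B(u'),u-u'\rangle\ge\|u-u'\|^2$. The sums defining $T_B(u')$ and $T_{B'}(u')$ differ in at most one term. By the Cauchy--Schwarz and triangle inequalities,
\begin{align*}
\|u-u'\|&\le\|T_B(u)-T_B(u')\|\\
&\le\|T_B(u)-w\|+\|w-T_{B'}(u')\|+\|T_{B'}(u')-T_B(u')\|\le\eta L+\eta L+2\eta L.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}
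\label{proof:cert}

\begin{proof}
\emph{Cost.} Every example except the last lies in exactly one block. The map $n\mapsto\lceil n/2\rceil$ reaches $1$ in $\lceil\log_2 n\rceil$ steps, and each step uses $d$ Gaussian RVs.

\medskip
\emph{Privacy for arbitrary choices of $u$.} A \emph{strategy} is any randomized rule for choosing a passing point in each call. It may depend on anything except the noise not yet drawn. We claim that two runs of Algorithm~\ref{alg:train} on adjacent datasets, with the same $w,R,\epsilon,\delta$ and with any two strategies, have outputs $\hat w\approx_{\epsilon,\delta}\hat w'$.

We induct on $n$. If $n=1$, both runs return $w$. Otherwise, Lemma~\ref{lem:close} and Fact~\ref{fact:gauss} give
\[
u+\xi\approx_{\epsilon/2,\delta/2}u'+\xi'
\]
for every fixed pair of passing points $u,u'$. By averaging, the same holds when they are random. Now condition both sums to equal $y$. What remains is two runs on adjacent datasets with the same arguments $y,R/16,\epsilon/2,\delta/2$. Each still follows a strategy, because its memory of the first call is independent of the later noise and can be regarded as internal randomness. By induction the conditional outputs are related by $\approx_{\epsilon/2,\delta/2}$, and Fact~\ref{fact:comp} proves the claim.

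\medskip
\emph{Certification.} The honest Prover always passes the test, so correctness follows from the claim. Before the final opening, a Verifier facing the honest Prover sees only commitments and successful proofs. These, and hence its decision to abort, are independent of the data and the noise. Its view is therefore a post-processing of $\hat w$, which gives honest-curator DP.

Finally, take any Prover, and let $M(D)$ be the honest Verifier's output. If the protocol aborts, imagine finishing the run with the honest solver, keeping every point that has passed its test and every noise sample already drawn. The result $\bar M(D)$ is the output of Algorithm~\ref{alg:train} under some strategy, so $\bar M(D)\approx_{\epsilon,\delta}\bar M(D')$ for adjacent $D,D'$. Moreover $M=\bar M$ unless $M=\bot$, which has probability at most $\gamma$. Hence
\begin{align*}
\bot\notin E:&\quad P(M(D)\in E)\le P(\bar M(D)\in E)\le e^\epsilon\big(P(M(D')\in E)+\gamma\big)+\delta,\\
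\bot\in E:&\quad P(M(D)\in E)\le P(\bar M(D)\in E)+\gamma\le e^\epsilon P(M(D')\in E)+\delta+\gamma .
\end{align*}
So $M$ is $(\epsilon,\delta+e^\epsilon\gamma)$-DP.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:utility}}
\label{proof:utility}

\begin{proof}
Let $(w,v)$ be any random pair, independent of $D$ and of the noise, with $\E\|w-v\|^2\le R^2$. We show by induction on $n$ that $\hat w=\Halve(D,w,R,\epsilon,\delta)$ satisfies
\begin{equation}
\label{eq:claim}
\E[F(\hat w)-F(v)]\le200\,\frac{LRK}{n},\qquad K=\sqrt n+s\sqrt d .
\end{equation}
Since $s=\sqrt{2\epsilon+8\ln(2/\delta)}/\epsilon$, the theorem is the case $(w,v)=(w_0,w^*)$. If $n=1$, then $\hat w=w$, the left side is at most $LR$, and $K\ge1$. So let $n\ge2$.

\medskip
\emph{The first step.} Convexity, the inequality $\langle p,q\rangle\le\frac14\|p+q\|^2$, and the test~\eqref{eq:test} give, in that order,
\begin{align}
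\eta\sum_{x\in B}\big(f(u,x)-f(v,x)\big)&\le\langle T_B(u)-u,\ u-v\rangle\notag\\
&\le\tfrac14\|T_B(u)-v\|^2\le\tfrac12\|w-v\|^2+\tfrac12\eta^2L^2 .\label{eq:emp}
\end{align}
Write $B=(x_1,\dots,x_m)$, and let $u_j$ be the solver's output when $x_j$ is replaced by a fresh sample. Then $(u_j,v)$ has the same law as $(u,v)$ and is independent of $x_j$. Also $\|u_j-u\|\le4\eta L$ by Lemma~\ref{lem:close}. Therefore
\[
\E[F(u)-F(v)]=\E[f(u_j,x_j)-f(v,x_j)]\le\E[f(u,x_j)-f(v,x_j)]+4\eta L^2 .
\]
Averaging over $j$ and applying~\eqref{eq:emp} yields
\begin{equation}
\label{eq:onestep}
\E[F(u)-F(v)]\le\frac{R^2}{2\eta m}+5\eta L^2 .
\end{equation}
The right side equals $32LRK/m+5LR/(64K)$. Since $m\ge n/3$ and $K^2\ge n$, it is at most $97LRK/n$.

\medskip
\emph{The recursive call.} The pair $(u+\xi,u)$ is independent of $S$ and of the later noise, and
\[
\E\|\xi\|^2=(4\eta Ls\sqrt d)^2\le(R/16)^2 .
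\]
So the induction hypothesis applies to the recursive call, with $u$ in the role of $v$. That call has at least $n/2$ examples. Its value of $s$ is at most $4s$, because $\ln(4/\delta)\le2\ln(2/\delta)$, and so its value of $K$ is at most $4K$. Thus
\[
\E[F(\hat w)-F(u)]\le200\,L\cdot\frac R{16}\cdot\frac{4K}{n/2}=100\,\frac{LRK}{n}.
\]
Adding the bounds for the first step and the recursive call proves~\eqref{eq:claim}.
\end{proof}

\end{document}
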